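\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{Tr}
\allowdisplaybreaks

\begin{document}
\title{An Elementary Proof of the Sample Complexity of Composite Quantum Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the sample complexity bounds of Simpson, Palias and Jose for symmetric composite binary quantum hypothesis testing (QHT). We recover their bounds for finite and infinite uncertainty sets, with the same constants, from a single construction. The test is assembled from one positive operator for each pair of states, by adding, inverting and adding again. Its analysis rests on the fact that inversion reverses the operator order, and infinite sets are handled by Cramer's rule. The proof needs neither a minimax theorem, nor the Holevo--Helstrom theorem, nor the quantum Chernoff bound, nor the subadditivity of the fidelity. For finite sets, it gives the measurement in closed form.
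\end{abstract}

\section{Introduction}
Quantum hypothesis testing (QHT) asks how reliably a measurement on $n$ copies of a system can decide between two descriptions of its state. In simple QHT each description is one state, and an optimal measurement is known explicitly \cite{Helstrom,Holevo}. In \emph{composite} QHT the descriptions are \emph{uncertainty sets} $\mathcal D_1$ and $\mathcal D_2$. One measurement must then work for all pairs of states, although the best measurements for different pairs need not be compatible.

Much of the literature concerns error exponents. These include the Chernoff exponent of simple QHT \cite{Chernoff,NS} and the Stein and Chernoff exponents of composite problems \cite{BBH,FH}. A composite exponent can be strictly smaller than the worst pairwise one \cite{MSW}.

A second line of work keeps $n$ finite. Audenaert and Mosonyi \cite{AM} bounded error probabilities by pairwise fidelities, and Cheng et al.\ \cite{Cheng} determined the \emph{sample complexity} $n^\ast(\delta)$ of simple QHT, the number of copies needed to reach error $\delta$. Simpson, Palias and Jose \cite{SPJ} treated the composite problem. With $F_{\max}$ the largest fidelity between a state of $\mathcal D_1$ and a state of $\mathcal D_2$, their main theorem gives explicit bounds which imply $n^\ast(\delta)=\Theta\bigl(\frac{\ln(1/\delta)}{-\ln F_{\max}}\bigr)$ in fixed dimension when $F_{\max}\le c<1$. For finite sets they also give a bound that is free of the dimension. Their proof, the only one we know of, passes by a minimax theorem to least favourable mixtures and estimates the fidelity of these mixtures. The more recent pairwise bounds of \cite{CL,LL} concern identifying one state out of finitely many. They would also count pairs within the same uncertainty set, so they do not directly give these results.

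This paper proves the bounds of \cite{SPJ} by \textbf{constructing the test directly}. Each pair $(\rho,\sigma)\in\mathcal D_1\times\mathcal D_2$ has a positive operator $G_{\rho\sigma}$ that is small in the state $\rho$ and whose inverse is small in the state $\sigma$. For finite sets, we measure the observable
\begin{equation}\label{eq:M}
M=\sum_{\rho\in\mathcal D_1}\Bigl(\,\sum_{\sigma\in\mathcal D_2}G_{\rho\sigma}^{\otimes n}\Bigr)^{-1}.
\end{equation}
Keeping one term of each inner sum shows that $M$ is small in every state $\sigma^{\otimes n}$. Keeping one term of the outer sum shows that $M^{-1}$ is small in every state $\rho^{\otimes n}$. A large outcome therefore points to $\mathcal D_1$ and a small one to $\mathcal D_2$. For infinite sets, polynomially many well-chosen terms suffice in each sum.

The ingredients are classical. The operators $G_{\rho\sigma}$ come from Alberti's formula for the fidelity \cite{Alberti} and the Fuchs--Caves measurement \cite{FC}. Formula \eqref{eq:M} is a series--parallel connection in the sense of Anderson and Duffin \cite{AD}. It is an operator analogue of the max--min rule with which Goldenshluger, Juditsky and Nemirovski \cite{GJN} combine classical pairwise detectors. The terms are chosen by the maximal determinant argument behind Auerbach bases and barycentric spanners \cite{AK}. Our contribution is to combine these into a quantum test that attains the constants of \cite{SPJ}.

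\section{Problem Setting}
\subsection{Notation}\label{sec:notation}
States are density operators on $\mathbb C^d$. For $A,B\succeq0$, the fidelity is
\[
F(A,B):=\|\sqrt A\sqrt B\|_1=\tr\sqrt{A^{1/2}BA^{1/2}}.
\]
We use the order reversal
\begin{equation}\label{eq:inv}
0\prec X\preceq Y\quad\Longrightarrow\quad Y^{-1}\preceq X^{-1},
\end{equation}
which holds because the inverse of $X^{-1/2}YX^{-1/2}\succeq I$ is at most $I$.

Let $\mathcal S_n$ be the real vector space of Hermitian operators on $(\mathbb C^d)^{\otimes n}$ that commute with all permutations of the factors. It contains $G^{\otimes n}$ for Hermitian $G$, and the inverse of each of its invertible elements. Expand an element of $\mathcal S_n$ in tensor products of $d^2$ Hermitian basis matrices. Each coefficient depends only on the multiset of the $n$ factors, so
\[
\dim\mathcal S_n\le D_n:=\binom{n+d^2-1}{n}.
\]

\subsection{Composite Quantum Hypothesis Testing}
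Let $\mathcal D_1,\mathcal D_2$ be non-empty compact sets of states, with priors $p\in(0,1)$ and $q:=1-p$. Throughout, $\rho$ ranges over $\mathcal D_1$ and $\sigma$ over $\mathcal D_2$, and $F_{\max}:=\max_{\rho,\sigma}F(\rho,\sigma)$. A test on $n$ copies is an operator $0\preceq\Pi\preceq I$, whose outcome means ``guess $\mathcal D_1$''. The min-max error probability is
\[
P_{e,\min}(n):=\min_{\Pi}\max_{\rho,\sigma}\bigl[p\tr(\rho^{\otimes n}(I-\Pi))+q\tr(\sigma^{\otimes n}\Pi)\bigr].
\]

\begin{definition}[Sample Complexity]
For $\delta\in(0,1)$, let $n^\ast(\delta):=\inf\{n\ge1:P_{e,\min}(n)\le\delta\}$.
\end{definition}

\begin{remark}\label{rem:trivial}
If $\delta\ge\min\{p,q\}$, then $\Pi=0$ or $\Pi=I$ gives $n^\ast(\delta)=1$. If $F_{\max}=0$, the two sets have orthogonal supports, and again $n^\ast(\delta)=1$. If $F_{\max}=1$, they share a state, and no test has error below $\min\{p,q\}$. These are the cases set aside in \cite[Remark 4]{SPJ}. We likewise assume that $0<F_{\max}<1$ and $\delta<\min\{p,q\}$.
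\end{remark}

\section{Main Results: Sample Complexity Bounds}
We first construct the test and bound its error. We then deduce Theorems 8, 9, 11 and 13 of \cite{SPJ}, in that order.

\subsection{Analysis of the Min-max Error Probability}\label{sec:core}
The first lemma provides the pairwise operators \cite{Alberti,FC}.

\begin{lemma}\label{lem:pair}
Let $f>F_{\max}$. There are operators $G_{\rho\sigma}\succ0$ on $\mathbb C^d$, uniformly bounded together with their inverses, such that
\[
\tr(\rho\,G_{\rho\sigma})\le f,\qquad\tr(\sigma\,G_{\rho\sigma}^{-1})\le f.
\]
\end{lemma}
\begin{IEEEproof}
Since $F$ is uniformly continuous on bounded sets, there is an $\eta>0$ such that $A:=\rho+\eta I$ and $B:=\sigma+\eta I$ satisfy $F(A,B)\le f$ for all $\rho,\sigma$. Put
\[
T:=\sqrt{A^{1/2}BA^{1/2}},\qquad G_{\rho\sigma}:=A^{-1/2}TA^{-1/2}.
\]
Then $\tr(AG_{\rho\sigma})=\tr T\le f$ and $\tr(BG_{\rho\sigma}^{-1})=\tr(T^2T^{-1})\le f$. This gives both inequalities, and also $\tr G_{\rho\sigma}^{\pm1}\le f/\eta$.
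\end{IEEEproof}

The second lemma replaces a sum over an infinite family.

\begin{lemma}\label{lem:env}
Let $\mathcal X\subset\mathcal S_n$ be a non-empty bounded set of positive definite operators, and let $k:=\min\{|\mathcal X|,D_n\}$. There is a $Y\in\mathcal S_n$, which we call an \emph{envelope} of $\mathcal X$, such that $X\preceq Y$ for all $X\in\mathcal X$ and
\[
\tr(\tau Y)\le k\sup_{X\in\mathcal X}\tr(\tau X)\quad\text{for all }\tau\succeq0.
\]
\end{lemma}
\begin{IEEEproof}
Identify the real span of $\mathcal X$ with $\mathbb R^r$, where $r\le k$. Choose vectors $X_1,\dots,X_r$ in the closure of $\mathcal X$ that maximize $|\det(X_1,\dots,X_r)|$. The maximum is positive, so by Cramer's rule every $X\in\mathcal X$ equals $\sum_jc_jX_j$ with $|c_j|\le1$. As $X_j\succeq0$, the sum $Y:=\sum_jX_j$ has both properties.
\end{IEEEproof}

We can now prove the central estimate.

\begin{proposition}\label{prop:main}
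Let $n\ge1$ and $k_i:=\min\{|\mathcal D_i|,D_n\}$. Then
\begin{equation}\label{eq:main}
P_{e,\min}(n)\le\sqrt{pq\,k_1k_2}\;F_{\max}^n.
\end{equation}
\end{proposition}
\begin{IEEEproof}
Fix $f>F_{\max}$ and take $G_{\rho\sigma}$ from Lemma~\ref{lem:pair}. For each $\rho$, let $S_\rho$ be an envelope of $\{G_{\rho\sigma}^{\otimes n}:\sigma\in\mathcal D_2\}$. By \eqref{eq:inv},
\[
S_\rho^{-1}\preceq(G_{\rho\sigma}^{-1})^{\otimes n}\quad\text{for all }\rho,\sigma.
\]
In particular, $\{S_\rho^{-1}:\rho\in\mathcal D_1\}$ is bounded. Let $M$ be an envelope of this set. By \eqref{eq:inv} again, $M^{-1}\preceq S_\rho$ for all $\rho$. Hence, for all $\rho$ and $\sigma$,
\begin{align*}
\tr(\rho^{\otimes n}M^{-1})&\le\tr(\rho^{\otimes n}S_\rho)\le k_2f^n,\\
\tr(\sigma^{\otimes n}M)&\le k_1\sup_{\rho'\in\mathcal D_1}\tr(\sigma^{\otimes n}S_{\rho'}^{-1})\le k_1f^n.
\end{align*}
Now take the test
\begin{equation}\label{eq:test}
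\Pi:=M^2(M^2+t^2I)^{-1},\qquad t:=\sqrt{\frac{qk_1}{pk_2}}.
\end{equation}
Applying $x^2+t^2\ge2tx$ to the eigenvalues of $M$ gives $I-\Pi\preceq\frac t2M^{-1}$ and $\Pi\preceq\frac1{2t}M$. The error on any pair is thus at most
\[
\Bigl(\frac{p\,t\,k_2}{2}+\frac{q\,k_1}{2t}\Bigr)f^n=\sqrt{pq\,k_1k_2}\,f^n.
\]
Letting $f\downarrow F_{\max}$ proves \eqref{eq:main}.
\end{IEEEproof}

\begin{remark}\label{rem:finite}
For a finite set $\mathcal X$, the sum of all its elements has both envelope properties with $k=|\mathcal X|$. So for finite uncertainty sets the proof works with $k_i=|\mathcal D_i|$ and the operator \eqref{eq:M}, without Lemma~\ref{lem:env} or the space $\mathcal S_n$. If the states are also invertible, one can take $\eta=0$ and $f=F_{\max}$, and no limit is needed.
\end{remark}

\subsection{Lower Bounds on Sample Complexity}
The lower bounds come from a single pair of states, as in \cite{Cheng,SPJ}. For completeness we include the standard argument, which is a weighted Fuchs--van de Graaf inequality \cite{FvdG}. Note that $2(1-F_{\max})$ is the least squared Bures distance between the two sets.

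\begin{theorem}\label{th:lower}
We have
\[
n^\ast(\delta)\ge\max\left\{\frac{\ln(pq/\delta)}{-2\ln F_{\max}},\ \frac{1-\frac{\delta(1-\delta)}{pq}}{2(1-F_{\max})}\right\}.
\]
\end{theorem}
\begin{IEEEproof}
Let $\Pi$ be a test on $n$ copies with worst-case error at most $\delta$. Take a pair with $F(\rho,\sigma)=F_{\max}$, and put $A:=\rho^{\otimes n}$, $B:=\sigma^{\otimes n}$, $\alpha:=\tr(A(I-\Pi))$ and $\beta:=\tr(B\Pi)$. The triangle inequality and $\|XY\|_1\le\|X\|_2\|Y\|_2$ give
\begin{align*}
F_{\max}^n&\le\|\sqrt A\,\Pi\sqrt B\|_1+\|\sqrt A(I-\Pi)\sqrt B\|_1\\
&\le\sqrt{(1-\alpha)\beta}+\sqrt{\alpha(1-\beta)}.
\end{align*}
Let $e:=p\alpha+q\beta\le\delta<\frac12$. By Cauchy--Schwarz,
\begin{align*}
pqF_{\max}^{2n}&\le(q\beta+p\alpha)\bigl(p(1-\alpha)+q(1-\beta)\bigr)\\
&=e(1-e)\le\delta(1-\delta).
\end{align*}
The first bound follows from $\delta(1-\delta)\le\delta$, and the second from $F_{\max}^{2n}\ge1-2n(1-F_{\max})$.
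\end{IEEEproof}

In particular,
\begin{equation}\label{eq:L}
n^\ast(\delta)\ge\frac L4\quad\text{if }\delta\le(pq)^2,\qquad L:=\frac{\ln(1/\delta)}{-\ln F_{\max}}.
\end{equation}

\subsection{Upper Bounds on Sample Complexity}
We treat the three classes of uncertainty sets considered in \cite{SPJ}. Order notation refers to $\delta\to0$ with $p$ fixed.

\subsubsection{Quantum State Verification}
When $\mathcal D_1$ is one pure state, it is enough to project onto it.

\begin{theorem}\label{th:qsv}
If $\mathcal D_1=\{|\psi\rangle\langle\psi|\}$, then
\[
n^\ast(\delta)\le\left\lceil\frac{\ln(q/\delta)}{-\ln\max_\sigma\langle\psi|\sigma|\psi\rangle}\right\rceil,
\]
and $n^\ast(\delta)=\Theta(L)$.
\end{theorem}
\begin{IEEEproof}
The test $|\psi\rangle\langle\psi|^{\otimes n}$ has error $q\langle\psi|\sigma|\psi\rangle^n$. For the last claim, use $\max_\sigma\langle\psi|\sigma|\psi\rangle=F_{\max}^2$ and \eqref{eq:L}.
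\end{IEEEproof}

\subsubsection{Finite Uncertainty Sets}
Here the bound does not depend on $d$.

\begin{theorem}\label{th:finite}
If $|\mathcal D_i|=m_i<\infty$ for $i=1,2$, then
\[
n^\ast(\delta)\le\left\lceil\frac{\ln\bigl(\sqrt{pq\,m_1m_2}/\delta\bigr)}{-\ln F_{\max}}\right\rceil.
\]
Hence $\Omega(L)\le n^\ast(\delta)\le\mathcal O\Bigl(\frac{\ln(\sqrt{m_1m_2}/\delta)}{-\ln F_{\max}}\Bigr)$.
\end{theorem}
\begin{IEEEproof}
Use $k_i\le m_i$ in \eqref{eq:main} and solve for $n$. The lower estimate is \eqref{eq:L}.
\end{IEEEproof}

\subsubsection{Arbitrary Uncertainty Sets}
We finally obtain the general theorem.

\begin{theorem}\label{th:infinite}
Let $\mathcal D_1,\mathcal D_2$ be compact sets of any cardinality with $F_{\max}\le c<1$. Put
\[
N:=\max\Bigl\{1,\Bigl\lceil\frac{d^2\sqrt c-1}{1-\sqrt c}\Bigr\rceil\Bigr\},\qquad K_{c,d}:=D_N\,c^{N/2}.
\]
Then
\begin{equation}\label{eq:infinite}
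n^\ast(\delta)\le\max\left\{1,\left\lceil\frac{2\ln\bigl(\sqrt{pq}\,K_{c,d}/\delta\bigr)}{-\ln F_{\max}}\right\rceil\right\}.
\end{equation}
Moreover, $L/4\le n^\ast(\delta)\le\lceil4L\rceil$ for $\delta\le\min\{(pq)^2,1/K_{c,d}\}$. Thus $n^\ast(\delta)=\Theta(L)$ for fixed $p$, $c$ and $d$.
\end{theorem}
\begin{IEEEproof}
As in \cite{SPJ}, consider $g(n):=D_nc^{n/2}$. The ratio $g(n+1)/g(n)=\sqrt c\,(n+d^2)/(n+1)$ is at most $1$ exactly when $n\ge(d^2\sqrt c-1)/(1-\sqrt c)$. So $g(n)\le g(N)=K_{c,d}$ for all $n\ge1$. Using $k_i\le D_n$ in \eqref{eq:main}, we get
\[
P_{e,\min}(n)\le\sqrt{pq}\,D_nF_{\max}^n\le\sqrt{pq}\,K_{c,d}F_{\max}^{n/2},
\]
which gives \eqref{eq:infinite}. If $K_{c,d}\le1/\delta$, the numerator in \eqref{eq:infinite} is at most $4\ln(1/\delta)$. Together with \eqref{eq:L}, this proves the rest.
\end{IEEEproof}

The maximum with $1$ in \eqref{eq:infinite} is left implicit in \cite{SPJ}. It is needed because $K_{c,d}=d^2\sqrt c$ for small $c$, so the ceiling can be zero or negative.

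\section{Comparison with the Earlier Proof}
The proofs of Theorems~\ref{th:finite} and~\ref{th:infinite} in \cite{SPJ} invoke five results. Sion's minimax theorem reduces the problem to two mixtures. The Holevo--Helstrom theorem expresses their error as a trace norm, and the quantum Chernoff bound \cite{Chernoff} leads from there to their fidelity. Carath\'eodory's theorem shortens the mixtures, and the subadditivity of the fidelity \cite[Lemma 4.9]{AM} splits them into pairs.

Section~\ref{sec:core} replaces this whole chain, including the proofs of the results quoted in it. Lemma~\ref{lem:env} takes the place of Carath\'eodory's theorem, and the count of $\dim\mathcal S_n$ is common to both proofs. The other four results give way to the trace identity in Lemma~\ref{lem:pair}, the order reversal \eqref{eq:inv} and the inequality $x^2+t^2\ge2tx$. The saving comes from combining the operators $G_{\rho\sigma}$ instead of the states. An operator inequality holds in every state at once, so there is no minimum and maximum to exchange, and the fidelity of mixtures never arises.

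Two parts of \cite{SPJ} lie outside our scope. One is the extension to local differential privacy. The other is the intermediate estimate \cite[Lemma 12]{SPJ} in terms of the affine dimensions of the sets of tensor powers, which enters the theorems there only through the upper bound $D_n$.

\section{Conclusion}
We derived the sample complexity bounds of composite binary QHT, for finite and infinite uncertainty sets, from the single test \eqref{eq:test}. For finite sets the test is a closed-form function of the states. It measures all $n$ copies jointly, and it remains to be seen for which uncertainty sets it can be implemented efficiently.

\begin{thebibliography}{99}
\bibitem{Helstrom} C. W. Helstrom, ``Quantum detection and estimation theory,'' \emph{J. Stat. Phys.}, vol. 1, pp. 231--252, 1969.
\bibitem{Holevo} A. S. Holevo, ``Statistical decision theory for quantum systems,'' \emph{J. Multivariate Anal.}, vol. 3, pp. 337--394, 1973.
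\bibitem{Chernoff} K. M. R. Audenaert \emph{et al.}, ``Discriminating states: The quantum Chernoff bound,'' \emph{Phys. Rev. Lett.}, vol. 98, 160501, 2007.
\bibitem{NS} M. Nussbaum and A. Szko{\l}a, ``The Chernoff lower bound for symmetric quantum hypothesis testing,'' \emph{Ann. Statist.}, vol. 37, pp. 1040--1057, 2009.
\bibitem{BBH} M. Berta, F. G. S. L. Brand\~ao, and C. Hirche, ``On composite quantum hypothesis testing,'' \emph{Commun. Math. Phys.}, vol. 385, pp. 55--77, 2021.
\bibitem{FH} K. Fang and M. Hayashi, ``Generalized quantum Chernoff bound,'' arXiv:2508.12889, 2025.
\bibitem{MSW} M. Mosonyi, Z. Szil\'agyi, and M. Weiner, ``On the error exponents of binary state discrimination with composite hypotheses,'' arXiv:2011.04645, 2020.
\bibitem{AM} K. M. R. Audenaert and M. Mosonyi, ``Upper bounds on the error probabilities and asymptotic error exponents in quantum multiple state discrimination,'' \emph{J. Math. Phys.}, vol. 55, 102201, 2014.
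\bibitem{Cheng} H.-C. Cheng, N. Datta, N. Liu, T. Nuradha, R. Salzmann, and M. M. Wilde, ``An invitation to the sample complexity of quantum hypothesis testing,'' \emph{npj Quantum Inf.}, vol. 11, 94, 2025.
\bibitem{SPJ} J. P. Simpson, E. Palias, and S. T. Jose, ``Sample complexity of composite quantum hypothesis testing,'' arXiv:2601.08588, 2026.
\bibitem{CL} H.-C. Cheng and P.-C. Liu, ``Multiple quantum hypothesis testing: One-shot pairwise bounds and sharp asymptotics,'' arXiv:2606.06246, 2026.
\bibitem{LL} K.-Y. Lee and L. Lami, ``Sharp pairwise reduction for quantum hypothesis testing,'' arXiv:2609.28440, 2026.
\bibitem{Alberti} P. M. Alberti, ``A note on the transition probability over $C^*$-algebras,'' \emph{Lett. Math. Phys.}, vol. 7, pp. 25--32, 1983.
\bibitem{FC} C. A. Fuchs and C. M. Caves, ``Mathematical techniques for quantum communication theory,'' \emph{Open Syst. Inf. Dyn.}, vol. 3, pp. 345--356, 1995.
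\bibitem{AD} W. N. Anderson and R. J. Duffin, ``Series and parallel addition of matrices,'' \emph{J. Math. Anal. Appl.}, vol. 26, pp. 576--594, 1969.
\bibitem{GJN} A. Goldenshluger, A. Juditsky, and A. Nemirovski, ``Hypothesis testing by convex optimization,'' \emph{Electron. J. Stat.}, vol. 9, pp. 1645--1712, 2015.
\bibitem{AK} B. Awerbuch and R. Kleinberg, ``Online linear optimization and adaptive routing,'' \emph{J. Comput. Syst. Sci.}, vol. 74, pp. 97--114, 2008.
\bibitem{FvdG} C. A. Fuchs and J. van de Graaf, ``Cryptographic distinguishability measures for quantum-mechanical states,'' \emph{IEEE Trans. Inf. Theory}, vol. 45, pp. 1216--1227, 1999.
\end{thebibliography}
\end{document}
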